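# A Short Proof of the Lower Bound for Non-Adaptive One-Bit Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of a symmetric, strictly log-concave distribution when each of $n$ users holds one sample and sends one bit. Kumar and Vatedka bound the asymptotic mean squared error (MSE) of non-adaptive protocols from below by $0.1034\,\sigma^2/T(f)$, where $T(f)$ is an integral determined by the density. We give a one-page proof that raises the constant $0.1034$ to $1$. It combines a Cramér–Rao calculation for a bounded loss with the observation that $T(f)$ is at least the Fisher information.

The definition of $T(f)$ inverts a function that is not injective. We use the branch on which the original proof rests, and we show that the inequality is false for the other branch, which matches the original numerical values. The gap between adaptive and non-adaptive protocols was deduced from those values, so we also prove that gap directly, using Plancherel's theorem. This covers the hyperbolic secant, the logistic, and the generalized Gaussian distributions with $1<\beta\le2$.

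## 1 Introduction

In sensor networks and distributed learning, sending an observation often costs more than collecting it. Mean estimation from one bit per user is a basic model of this situation. A central question is whether users gain anything by hearing earlier messages before they transmit.

For many symmetric log-concave distributions, adaptive protocols attain the efficiency of the sample median (Kipnis & Duchi, 2022). Non-adaptive protocols can attain the same order of error (Cai & Wei, 2024), so the comparison turns on constants. Kumar & Vatedka (2026), cited below as KV, study these constants for scale-location families. Their main result, Theorem 3.2, is a lower bound for arbitrary non-adaptive one-bit protocols.

### 1.1 Contributions

Our main contribution is a short proof of that theorem, contained in Section 3.1. The proof in KV decomposes two nearby densities along the level sets of their difference. It bounds a generalized Hellinger distance on each level, estimates the resulting integral in two regimes, and applies Le Cam's method. We replace these steps with one differentiation, the Cauchy–Schwarz inequality, Fatou's lemma and an exchange of integrals.

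The other sections are not needed for that proof. They settle how the statement must be read, and they establish its intended application, the suboptimality of non-adaptive protocols. No result of KV is used in any proof.

## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

Throughout, $f=e^{-\phi}$ is a probability density with unit variance and cdf $F$. As in KV, $\phi$ is even, differentiable, strictly convex and bounded above by a polynomial. Hence $\phi'$ is continuous, odd and increasing, and $\int|f'|=2f(0)$.

The samples $X_1,\dots,X_n$ are i.i.d. copies of $\mu+\sigma X$, where $X\sim f$ and $(\mu,\sigma)\in\mathbb R\times(0,\infty)$ is unknown. User $i$ sends a bit $Y_i$, and the server computes an estimate $\hat\mu$ from the bits. In a *non-adaptive* protocol, $Y_i$ is a possibly randomized function of $X_i$. In an *adaptive* protocol it may also depend on earlier bits. The encoders may vary with $i$ and $n$.

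For fixed $\sigma$, the risk of a protocol is
$$
R\triangleq\sup_{\mu\in\mathbb R}\ \limsup_{n\to\infty}\ n\,\mathbb E_\mu\big[(\hat\mu-\mu)^2\big].
$$
This is the quantity in Theorem 3.2 of KV, except that the limit need not exist.

#### 2.1.1 Notation

Let $J\triangleq\mathbb E[\phi'(X)^2]$ be the Fisher information of $f$. For $x\ge0$, put $h(x)\triangleq2\phi'(x)f(x)$ and $h^*\triangleq\max h$. Since $\phi'$ grows at most polynomially and $f$ decays exponentially, $J$ is finite and $h$ vanishes at both $0$ and $\infty$. KV define
$$
T(f)\triangleq\int_0^{h^*}\phi'\big(h^{-1}(t)\big)\,h^{-1}(t)\,dt .
$$
Each $t\in(0,h^*)$ has at least two preimages. In Appendix B of KV, $h^{-1}$ arises from the supremum of a superlevel set, written there as $x_a(\epsilon)=\sup A_\epsilon(a)$. Accordingly,
$$
h^{-1}(t)\triangleq\sup\{x\ge0:h(x)\ge t\}. \tag{1}
$$
We write $T_{\rm in}(f)$ for the integral formed with the smallest preimage instead.

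### 2.2 Summary of Results

The theorem of KV states that every non-adaptive protocol satisfies
$$
R\ \ge\ \frac{\alpha^\star\sigma^2}{T(f)},\qquad \alpha^\star\approx0.1034. \tag{2}
$$
Theorem 3.1 proves (2) with $1$ in place of $\alpha^\star$. Theorem 3.3 shows that (2) becomes false if $T$ is replaced by $T_{\rm in}$.

We then turn to adaptivity. Theorem 4.1 confirms that two rounds achieve $R=\sigma^2/(4f(0)^2)$. Theorem 4.2 shows that non-adaptive protocols stay bounded away from this value under either of two shape conditions. The first is the condition under which KV compare the two kinds of protocol. The second gives explicit constants and extends their generalized Gaussian range from $1<\beta<1.85$ to $1<\beta\le2$.

### 2.3 Related Work

The closest work is KV, whose level-set decomposition builds on Cai & Wei (2022). We know of no other proof of (2). KV also record the unquantized benchmark $\sigma^2/J$, but not the inequality $J\le T(f)$ that links it to their theorem. Kipnis & Duchi (2022) rule out uniform median efficiency for non-adaptive encoders made of a bounded number of intervals. Our encoders are arbitrary.

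Lemma 3.2 is a variant of the van Trees inequality (Gill & Levit, 1995; Gassiat & Stoltz, 2024). Averaging over the parameter to exclude superefficiency goes back to Le Cam (1953) and Bahadur (1964). The loss $1-\cos$ is familiar from bounds for periodic parameters (Nitzan et al., 2016). Expressing the information in a message through the score of the sample is also standard (Barnes et al., 2020).

The protocol in Section 3.2 is assembled from known ideas: localization followed by refinement (Cai & Wei, 2024), shifted periodic quantizers (Boufounos, 2012), and location estimation from the phase of a characteristic function (Tepedelenlioglu et al., 2010). Miao (2026) and Lau & Scarlett (2026) use localization at the decoder to attain the adaptive minimax rates over nonparametric classes. Their results concern rates rather than leading constants.

## 3 Non-Adaptive Protocols

### 3.1 Lower Bound for Non-Adaptive Protocols

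**Theorem 3.1.** *For every $\sigma>0$, every one-bit non-adaptive protocol satisfies*
$$
R\ \ge\ \frac{\sigma^2}{J}\ \ge\ \frac{\sigma^2}{T(f)} .
$$

Since $\sigma$ is fixed, we may rescale the samples and the estimate so that $\sigma=1$.

An encoder is a measurable function $q:\mathbb R\to[0,1]$, where $q(x)$ is the probability of sending $1$ on input $x$. Its bit has mean $p(\mu)=(q*f)(\mu)$. As $f'$ is integrable, $p$ is continuously differentiable, and
$$
p'(\mu)=(q*f')(\mu)=\mathbb E\big[q(\mu+X)\,\phi'(X)\big]. \tag{3}
$$
Because $f>0$, either the bit is almost surely constant and can be discarded, or $0<p<1$ everywhere. Its Fisher information is $0$ in the first case, and in the second it is
$$
I_q\triangleq\frac{(p')^2}{p(1-p)}.
$$

**Lemma 3.2.** *Let $\sigma=1$ and $L,B>0$. If $\frac1L\int_0^LI_q(\mu)\,d\mu\le B$ for every encoder $q$, then every non-adaptive protocol has $R\ge1/B$.*

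*Proof.* Assume $R<\infty$. Fix $\epsilon>0$ and set
$$
\Delta\triangleq\epsilon\sqrt n\,(\hat\mu-\mu),\qquad D_n\triangleq\frac1L\int_0^L\mathbb E_\mu[1-\cos\Delta]\,d\mu .
$$
Since $1-\cos\Delta\le\min\{2,\Delta^2/2\}$, the reverse Fatou lemma gives
$$
\limsup_{n\to\infty}D_n\le\epsilon^2R/2. \tag{4}
$$

Let $s=\partial_\mu\log P_\mu(Y_1,\dots,Y_n)$ be the score of the transcript. The bits are independent, so $\mathbb E_\mu[s^2]=\sum_iI_{q_i}(\mu)$. The expectation $\mathbb E_\mu[\sin\Delta]$ is a finite sum over transcripts, and the product rule gives
$$
\epsilon\sqrt n\;\mathbb E_\mu[\cos\Delta]=\mathbb E_\mu[s\sin\Delta]-\frac{d}{d\mu}\mathbb E_\mu[\sin\Delta].
$$
Average this identity over $\mu\in[0,L]$. The last term contributes at most $2/L$. By Cauchy–Schwarz and $\sin^2\Delta\le2(1-\cos\Delta)$, the first term on the right contributes at most $\sqrt{2nBD_n}$. Therefore
$$
1-D_n\ \le\ \frac{\sqrt{2BD_n}}{\epsilon}+\frac{2}{L\epsilon\sqrt n}. \tag{5}
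$$
If there is shared or server-side randomness, (5) holds conditionally on it, and hence unconditionally by Jensen's inequality.

Letting $n\to\infty$ and using (4), we obtain $1-\epsilon^2R/2\le\sqrt{BR}$. Now let $\epsilon\to0$. ∎

*Proof of Theorem 3.1.* Since $\mathbb E[\phi'(X)]=0$, equation (3) says that $p'$ is the covariance of the bit with $\phi'(X)$. Cauchy–Schwarz gives $(p')^2\le p(1-p)J$, that is, $I_q\le J$. Lemma 3.2 yields $R\ge1/J$.

By (1), the set $\{x\ge0:h(x)\ge t\}$ lies in $[0,h^{-1}(t)]$. On this interval $0\le\phi'\le\phi'(h^{-1}(t))$. By Tonelli's theorem,
$$
J=\int_0^\infty\phi'(x)h(x)\,dx=\int_0^{h^*}\!\!\int_{\{x\ge0:\,h(x)\ge t\}}\phi'(x)\,dx\,dt\ \le\ \int_0^{h^*}\phi'\big(h^{-1}(t)\big)h^{-1}(t)\,dt=T(f).\qquad∎
$$

### 3.2 A Periodic Protocol and the Other Branch

We have $T(f)\ge J\ge(\mathbb E|\phi'(X)|)^2=4f(0)^2$. The right side of (2) is therefore always below the adaptive value $\sigma^2/(4f(0)^2)$, and the larger numbers in Table 2 of KV cannot come from (1). They appear to come from $T_{\rm in}$. Indeed, $\alpha^\star/T_{\rm in}$ evaluates to about $1.124$ for the hyperbolic secant and $1.162$ for the logistic, in agreement with that table.

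One might therefore hope to prove (2) with $T_{\rm in}$. The following protocol, which does not depend on $f$, $\mu$ or $\sigma$, shows that this is impossible. Put $k=\lceil\sqrt n\rceil$, $m=n-k$, $M=n^{1/8}$ and $\omega=\sqrt{2/3}$.

**Periodic group.** For $1\le j\le m$, user $j$ sends $Y_j=\operatorname{sgn}\cos(\omega X_j-\vartheta_j)\in\{\pm1\}$, where $\vartheta_j=2\pi j/m$. The server forms $Z=\frac1m\sum_{j\le m}Y_je^{\mathrm i\vartheta_j}$.

**Threshold group.** For $1\le j\le k$, user $m+j$ sends $Y_{m+j}=\mathbf 1\{X_{m+j}>-M+2Mj/k\}$. The server forms $\tilde\mu=-M+\frac{2M}k\sum_{j\le k}Y_{m+j}$.

The output $\hat\mu$ is a solution $t$ of $\omega t\equiv\arg Z\pmod{2\pi}$ nearest to $\tilde\mu$, with the convention $\arg0=0$.

Recall that the unit-variance generalized Gaussian density with shape parameter $\beta$ is
$$
f(x)=\frac{\beta}{2a\Gamma(1/\beta)}e^{-|x/a|^\beta},\qquad a^2=\frac{\Gamma(1/\beta)}{\Gamma(3/\beta)}.
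$$

**Theorem 3.3.** *At $\sigma=1$, this protocol has $R\le27\pi^2/64<4.17$ for every $f$. For the generalized Gaussian family, $T_{\rm in}(f)\to0$ as $\beta\downarrow1$. Hence (2) with $T_{\rm in}$ in place of $T$ fails for all $\beta>1$ sufficiently close to $1$.*

The proof is in Appendix A. The value $4.17$ is also below the lower bound $4.1982$ that KV tabulate for their example "Sin2".

## 4 Adaptive Protocol

### 4.1 Two-Round Protocol

We use the protocol of KV with one change: the output is clipped, so that its MSE is finite. Split the users into groups of sizes $n_1=n_2\sim n/\log n$ and $n_3=n-2n_1$. Users in group $j$ report whether their samples are below a threshold $\theta_j$. Let $F_j$ be the fraction that are.

**First round.** The thresholds $\theta_1\ne\theta_2$ are fixed. The server solves $\hat\mu_c+\hat\sigma_cF^{-1}(F_j)=\theta_j$, $j=1,2$, for $(\hat\mu_c,\hat\sigma_c)$.

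**Second round.** The last group uses $\theta_3=\hat\mu_c$. The output is $\hat\mu_c-\hat\sigma_cF^{-1}(F_3)$, clipped to $[-n,n]$. Any undefined estimate is set to $0$.

**Theorem 4.1** (after KV, Theorem 4.1). *For all $\mu$ and $\sigma$, this protocol satisfies $n\,\mathbb E_\mu[(\hat\mu-\mu)^2]\to\sigma^2/(4f(0)^2)$.*

The proof is in Appendix B.

### 4.2 Suboptimality of Non-Adaptive Protocols

Lemma 3.2 needs only a bound on the *average* information of an encoder. The gap arises because a fixed encoder cannot be close to optimal at every $\mu$. Define
$$
\eta(x)\triangleq\frac{f(x)^2}{F(x)F(-x)},\qquad \chi(\omega)\triangleq\mathbb E\cos(\omega X),\qquad S\triangleq\sup_{\omega\in\mathbb R}\omega^2\chi(\omega)^2 .
$$
The function $|\omega\chi(\omega)|=|\int f'(x)\sin(\omega x)\,dx|$ is the modulus of the Fourier transform of $f'$. It is continuous and vanishes at infinity, so the supremum is attained. Since $|\sin\omega x|<1$ for almost every $x$,
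$$
S<\Big(\int|f'|\Big)^2=4f(0)^2=\eta(0). \tag{6}
$$

**Theorem 4.2.** *For every $\lambda\in[0,1]$, every one-bit non-adaptive protocol has $R\ge\sigma^2/B_\lambda$, where*
$$
B_\lambda\triangleq\lambda S+\sup_x\big(\eta(x)-4\lambda f(x)^2\big).
$$

*(a) If $\eta$ is non-increasing in $|x|$ and uniquely maximized at $0$, then $B_\lambda<4f(0)^2$ for all small $\lambda>0$.*

*(b) If $(\phi(x)-\phi(0))/x^2$ is non-increasing on $(0,\infty)$, then*
$$
B_{1-2/\pi}\ \le\ \frac2\pi\cdot4f(0)^2+\Big(1-\frac2\pi\Big)S\ <\ 4f(0)^2 .
$$

*Proof.* Take $\sigma=1$ and fix an encoder $q$. Given $\mu$, define $z$ by $F(z)=p(\mu)$. As in the Neyman–Pearson lemma,
$$
\big(q(\mu+x)-\mathbf 1\{x\le z\}\big)\big(\phi'(x)-\phi'(z)\big)\ge0\quad\text{for all }x.
$$
Integrating against $f$ and using (3) gives $p'(\mu)+f(z)\ge0$. The same argument for $1-q$ gives $p'(\mu)\le f(-z)=f(z)$. Since $1/(p(1-p))\ge4\lambda$, it follows that
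$$
I_q=\lambda(2p')^2+\Big(\frac1{p(1-p)}-4\lambda\Big)(p')^2\ \le\ \lambda(2p')^2+\eta(z)-4\lambda f(z)^2. \tag{7}
$$

Next, $2p'=g*f'$, where $g=2q-1$ satisfies $|g|\le1$. Write $g=g_0+g_1$ with $g_0=g\mathbf 1_{[0,L]}$. Plancherel's theorem gives $\|g_0*f'\|_2\le\sqrt{SL}$. For $\mu\in[0,L]$,
$$
|(g_1*f')(\mu)|\le\int_{x\notin[0,L]}|f'(\mu-x)|\,dx=f(\mu)+f(L-\mu).
$$
Hence, for every $q$,
$$
\frac1L\int_0^L(2p')^2\,d\mu\le\Big(\sqrt S+\frac{2\|f\|_2}{\sqrt L}\Big)^2 .
$$
Average (7) over $[0,L]$, apply Lemma 3.2, and let $L\to\infty$. This proves $R\ge1/B_\lambda$.

(a) By (6), there is $x_0>0$ with $4f(x_0)^2>S$. Treating $|x|\le x_0$ and $|x|>x_0$ separately gives
$$
B_\lambda\le\max\big\{\eta(0)-\lambda(4f(x_0)^2-S),\ \ \eta(x_0)+\lambda S\big\}.
$$
Both entries are below $\eta(0)$ for small $\lambda>0$.

(b) Fix $x>0$, and put $d=\phi(x)-\phi(0)$ and $u=\mathbb P(|X|\le x)$. By hypothesis, $f(t)\le f(0)e^{-dt^2/x^2}$ for $|t|\le x$, and the reverse inequality holds for $|t|\ge x$. Comparing the masses inside and outside $[-x,x]$ gives $u\le\mathbb P(|N|\le\sqrt{2d})$, where $N$ is standard normal.

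Among planar sets of a given area, the centered disc has the largest standard Gaussian measure. Following Pólya (1949), we apply this to the square $[-\sqrt{2d},\sqrt{2d}]^2$ and get $u^2\le1-e^{-4d/\pi}$.

Now set $\lambda=1-2/\pi$ and $v=e^{-2d}=f(x)^2/f(0)^2$, so that $1-u^2\ge v^{1-\lambda}$. Since $\eta(x)=4f(x)^2/(1-u^2)$,
$$
\eta(x)-4\lambda f(x)^2\le4f(0)^2\,(v^\lambda-\lambda v)\le4f(0)^2\,(1-\lambda),
$$
where the last step is Bernoulli's inequality. The bound extends to $x\le0$ by symmetry and continuity. The strict inequality in (b) follows from (6). ∎

**Examples.** The hypothesis of (b) holds for the generalized Gaussian distributions with $1<\beta\le2$, because $x^{\beta-2}$ is non-increasing. It also holds for the hyperbolic secant and the logistic. For these, $\phi(x)-\phi(0)$ is a multiple of $\log\cosh(cx)$, and
$$
\frac{\log\cosh x}{x^2}=\int_0^1\frac{\tanh(tx)}{x}\,dt
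$$
is non-increasing by concavity of $\tanh$ on $[0,\infty)$. By Theorems 4.1 and 4.2, non-adaptive protocols are strictly suboptimal for all these distributions.

Table 1 gives explicit constants. The bounds on $S$ use $\cosh y\ge1+y^2/2\ge\sqrt2\,y$ and $\sinh y\ge y+y^3/6\ge2y^2/\sqrt6$ for $y\ge0$.

| Distribution | $\chi(\omega)$ | Bound on $S$ | Adaptive | Non-adaptive, reported by KV | Non-adaptive, Theorem 4.2(b) |
|---|---|---|---|---|---|
| Hyperbolic secant | $1/\cosh\omega$ | $1/2$ | $1$ | $\ge1.1239$ | $\ge1.22$ |
| Logistic | $\sqrt3\omega/\sinh(\sqrt3\omega)$ | $1/2$ | $12/\pi^2\approx1.216$ | $\ge1.1619$ | $\ge1.41$ |
| Gaussian | $e^{-\omega^2/2}$ | $1/e$ | $\pi/2\approx1.571$ | not tabulated | $\ge1.85$ |

*Table 1: The normalized risk $R/\sigma^2$ for three unit-variance distributions.*

## 5 Conclusion and Future Work

The non-adaptive lower bound of KV follows, with a better constant, from $J\le T(f)$ and an averaged Cramér–Rao argument. The same argument, combined with Plancherel's theorem, separates adaptive from non-adaptive protocols.

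We leave two points about the numerical examples of KV unsettled. We prove a strict gap at $\beta=1.5$, but we neither prove nor refute their value $2.5806$ there. We have also not checked that "Sin2" satisfies the condition on $\eta$ that their comparison assumes. Finding the exact optimal non-adaptive constant is a natural next step. For the Gaussian at $\sigma=1$, our results place it between $1.85$ and $4.17$.

## A Proof of Theorem 3.3

Both appendices use Hoeffding's inequality: an average of $r$ independent variables, each in an interval of length $\ell$, deviates from its mean by more than $t$ with probability at most $2e^{-2rt^2/\ell^2}$.

**The risk.** Fix $\mu$ and put $W=e^{-\mathrm i\omega\mu}Z$. For every real $y$,
$$
\frac1m\sum_{j=1}^m\operatorname{sgn}\cos(y-\vartheta_j)\,e^{\mathrm i\vartheta_j}=\frac2\pi e^{\mathrm iy}+O(1/m).
$$
The error is uniform in $y$, because the left side is a Riemann sum for a function whose total variation is bounded independently of $y$. Hence $\mathbb EW=c+O(1/m)$, where
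$$
c=\frac2\pi\,\mathbb E\cos(\omega X)\ge\frac2\pi\Big(1-\frac{\omega^2}2\Big)=\frac4{3\pi}.
$$
By independence, for $m\ge3$,
$$
\mathbb E(\operatorname{Im}W)^2\le\frac1{m^2}\sum_{j=1}^m\sin^2(\vartheta_j-\omega\mu)+O(m^{-2})=\frac1{2m}+O(m^{-2}).
$$
Also, $\mathbb E\tilde\mu$ is within $2M/k$ of the mean of $X_1$ clipped to $[-M,M]$. Thus $\mathbb E\tilde\mu\to\mu$.

Fix $c'\in(0,c)$, and let $G$ be the event that $\operatorname{Re}W\ge c'$ and $|\tilde\mu-\mu|\le1$. Hoeffding's inequality gives $\mathbb P(G^c)=O(e^{-n^{1/4}/8})$. Since $|\hat\mu|\le M+\pi/\omega$ always, $G^c$ contributes $o(1/n)$ to the MSE.

On $G$ we have $|\arg W|<\pi/2$. The solution $\mu+(\arg W)/\omega$ is then within $1+\pi/(2\omega)<\pi/\omega$ of $\tilde\mu$. Solutions are spaced $2\pi/\omega$ apart, so this one is $\hat\mu$. It follows that $|\hat\mu-\mu|\le|\operatorname{Im}W|/(\omega c')$ on $G$. Letting $n\to\infty$ and then $c'\uparrow c$, we get
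$$
\limsup_{n\to\infty}n\,\mathbb E_\mu[(\hat\mu-\mu)^2]\le\frac1{2\omega^2c^2}\le\frac{27\pi^2}{64}.
$$

**The integral $T_{\rm in}$.** For the generalized Gaussian density, put $v=(x/a)^\beta$. Then
$$
h(x)=\frac{2\beta f(0)}a\,v^{1-1/\beta}e^{-v},\qquad x\phi'(x)=\beta v .
$$
The function $h$ increases until $v=1-1/\beta$ and decreases afterwards. So $x\phi'(x)\le\beta-1$ at every smallest preimage, and $h^*\le2\beta f(0)/a$. Therefore
$$
T_{\rm in}(f)\le\frac{2\beta(\beta-1)f(0)}a .
$$
As $\beta\downarrow1$, both $a$ and $f(0)$ tend to $1/\sqrt2$, so the right side tends to $0$. ∎

## B Proof of Theorem 4.1

Fix $\mu$ and $\sigma$. Put $z=(\hat\mu_c-\mu)/\sigma$ and $\xi=F_3-F(z)$. Let $G$ be the event that $|F_1-\mathbb EF_1|$, $|F_2-\mathbb EF_2|$ and $|\xi|$ are all at most $n^{-1/3}$. Hoeffding's inequality, applied to $\xi$ conditionally on the first round, gives $\mathbb P(G^c)=o(n^{-3})$. Since $|\hat\mu|\le n$, the event $G^c$ contributes $o(1/n)$ to the MSE.

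The map $(F_1,F_2)\mapsto(\hat\mu_c,\hat\sigma_c)$ is continuously differentiable near $(\mathbb EF_1,\mathbb EF_2)$, where it takes the value $(\mu,\sigma)$. So on $G$, both $z$ and $\hat\sigma_c-\sigma$ are $O(n^{-1/3})$. The mean value theorem gives $F^{-1}(F_3)=z+\xi/(f(0)+o(1))$. For large $n$ the clipping is inactive on $G$, and uniformly on $G$,
$$
\hat\mu-\mu=(\sigma-\hat\sigma_c)z-\frac{\hat\sigma_c\,\xi}{f(0)+o(1)}=-\Big(\frac{\sigma}{f(0)}+o(1)\Big)\xi+O(n^{-2/3}).
$$
Finally, $z\to0$ in probability, so
$$
n\,\mathbb E[\xi^2]=\frac n{n_3}\,\mathbb E[F(z)F(-z)]\to\frac14.
$$
Restricting the expectation to $G$ does not change this limit, since $|\xi|\le1$. Hence $n\,\mathbb E_\mu[(\hat\mu-\mu)^2]\to\sigma^2/(4f(0)^2)$. ∎
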